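# Sampling Thresholds and Computational Gaps for Completion of Low-rank Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an integer matrix $U=[U_1|\cdots|U_K]$ from uniformly random entries, given the ranks of the views $U_v$, of $U$, and possibly of other unions of views. Neither genericity nor incoherence is assumed. Let $N$ be the number of rows plus columns, $\rho$ the sum of the view ranks, and $d$ the least number of entries in which $U$ differs from another matrix with the same prescribed ranks. Unique completability needs a sampling rate of order $1/d$, and we show that rate $O(\rho^3\log^2N/d)$ suffices for recovery. For nested constraints, which include the two-view model, we give a formula for $d$ and recover $U$ in polynomial time.

From three views on, with the ranks of all unions prescribed, polynomial-time recovery at this rate is impossible unless $\mathrm{NP}=\mathrm{RP}$. We construct non-generic matrices that are recoverable at rate $N^{-1+\epsilon}$, but whose recovery is NP-hard under randomized reductions at rate $N^{-3/4-\epsilon}$ for three views, $N^{-1/2-\epsilon}$ for four, and $N^{-\epsilon}$ for five. For four and five views they are uniquely completable at the lower rate. Under the randomized exponential time hypothesis, five views can require a constant fraction of all entries, although $N\,\mathrm{polylog}\,N$ random entries determine the matrix.

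## I. Introduction

Matrix completion has been studied from two directions. The algebraic approach asks which sampling patterns leave finitely many completions, or only one [2]. The algorithmic approach asks when the matrix can be found efficiently [3]. For one rank constraint and incoherent data, convex programming is now known to attain the minimax sampling rate [4], [5]. Without incoherence, Kelner et al. [6] recover 99% of the rows and columns from almost the minimal number of samples.

Ashraphijuo, Wang and Aggarwal [1] carried the algebraic approach over to multi-view data. They consider a generic matrix $[U_1|U_2]$ with three prescribed ranks, and observe that the constraints together can determine entries that none of them determines alone. Their motivation is that additional rank constraints should save samples. This raises the question of whether an efficient algorithm can collect the savings.

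Existing hardness results do not settle this. Those of Peeters [7] and Hardt et al. [8] encode the hard instance in the sampling pattern, so they do not apply to random patterns. The evidence for a gap in tensor completion rests on average-case conjectures [9]. We address three problems.

- **Problem (i):** Find the sampling rate needed to recover a given multi-view matrix, generic or not.
- **Problem (ii):** Determine for how many views this rate can be attained in polynomial time.
- **Problem (iii):** When it cannot, determine how large the gap can be.

For integer data, we solve Problem (i) up to a factor $O(\rho^3\log^2N)$ in Theorems 1 and 2. In particular, suppose that a two-view matrix is finitely completable with probability at least $1/2$ at rate $p_0$. Then it is recovered in polynomial time at rate $O(p_0\rho^3\log^2N)$.

Our main result, Theorem 3, answers Problem (ii). If all unions have prescribed ranks and $\mathrm{NP}\ne\mathrm{RP}$, the rate is attainable within a factor polynomial in $\rho$ and $\log N$ exactly when there are at most two views. For Problem (iii), five views already give essentially the largest possible gap (Theorems 3 and 4). We know of no earlier gap of this kind for low-rank completion from uniformly random entries that rests on a worst-case assumption.

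Trade-offs between samples and time are known in learning theory, from cryptographic assumptions [10] and from NP-hardness [11]. As in those works, our samples determine a witness while exposing little of it. Here the difficulty is to enforce this with a bounded number of rank constraints. We use the classical encoding of a linear operator by four subspaces [12]; see [13] for a related universality theorem.

Section II fixes notation and gives an example. Section III treats deterministic patterns and Section IV random ones. Section V proves the hardness results. Section VI compares the rates and states the limitations, and Section VII concludes.

## II. Problem Statement and A Motivating Example

Let $U=[U_1|\cdots|U_K]$ be $n\times m$, and put $N=n+m$. A *line* is a row or a column. For a set $A$ of views, $U_A$ is the corresponding submatrix, $S_A$ its column space and $R_A$ its row space. We write $S$ and $R$ for these spaces when $A$ contains all views, and $\rho=\sum_v\operatorname{rank}U_v$. For a nonzero space $E$ of vectors, $\operatorname{wt}(E)$ is the smallest support size of a nonzero vector in $E$.

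The ranks of $U_A$ are prescribed for all $A$ in a family $\mathcal F$, which contains every single view and the set of all views. The family is *nested* if any two members are disjoint or comparable. It is then a tree under inclusion, in which the children of each non-leaf member partition it. The model of [1] is nested.

A *completion* is a real matrix that has the prescribed ranks and agrees with $U$ on the sampled set $\Omega$. Sampling *at rate $p$* means that each position belongs to $\Omega$ independently with probability $p$. The matrix is fixed before $\Omega$ is drawn.

**Definition 1.** The *distance* $d(U)$ is the least number of entries in which $U$ differs from another real matrix with the prescribed ranks.

**Assumption 1.** No view is zero, and the entries of $U$ are integers of absolute value at most $2^L$.

An algorithm receives the samples, the partition into views, the prescribed ranks, $p$ and $L$. Polynomial time means polynomial in $N$ and $L$. The letter $C$ denotes sufficiently large constants.

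To see what joint constraints can do, start from

$$\left[\begin{array}{cc|cc}1&0&1&0\\0&1&0&1\\1&0&0&0\end{array}\right].$$

Repeat the last row and the last column $t$ times, and every other line $t^2$ times. The view ranks are $2$ and $2$, the total rank is $3$, and $N=\Theta(t^2)$.

- *Given only the total rank,* we can change one column on the $t$ copies of the last row.
- *Given only the view ranks,* we can change one row on the $t$ copies of the last column.
- *Given all three ranks,* Theorem 1 below yields $d(U)=t^2$.

So in the first two cases finite completability needs a rate of order $N^{-1/2}$. In the third, Theorem 2 recovers $U$ in polynomial time at rate $O(N^{-1}\log^2N)$.

## III. Deterministic Conditions for Nested Constraints

We begin with three ways to move a matrix without changing its ranks.

**Lemma 1.** For every $\mathcal F$, we have $d(U)\le\operatorname{wt}(R)$ and $d(U)\le\operatorname{wt}(S_v)$ for all $v$. If $\mathcal F$ is nested and $A$ is a child of $B$, then $d(U)\le\operatorname{wt}(S_B)\operatorname{wt}(R_A)$. Each bound is witnessed by infinitely many matrices that differ from $U$ on one fixed set of entries.

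*Proof.* Consider $U+s\,yz^T$ with one of the following choices:

1. $y$ is a coordinate vector and $z\in R$.
2. $y\in S_v$ and $z$ is a coordinate vector in view $v$.
3. $y\in S_B$ and $z\in R_A$, extended by zeros.

The first is a row operation, and the second keeps a column inside $S_v$. So neither increases a rank. The third is a row operation on $U_A$, so it does not increase the rank of a subset of $A$. It keeps the columns of $U_A$ inside $S_B$, so it does not increase the rank of a superset of $B$. All other members of $\mathcal F$ are disjoint from $A$. Finally, no rank decreases when $s$ is small. ∎

For nested constraints these are the only obstructions.

**Theorem 1.** If $\mathcal F$ is nested, then

$$d(U)=\min\Big\{\operatorname{wt}(R),\ \min_v\operatorname{wt}(S_v),\ \min_{A\text{ child of }B}\operatorname{wt}(S_B)\operatorname{wt}(R_A)\Big\}.\tag{1}$$

If fewer than $d(U)$ entries are missing, the completion is unique and can be computed in polynomial time.

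*Proof.* Let $d$ be the right side of (1), and suppose that $e<d$ entries are missing. We show, from the leaves upward, that $R_B$ can be computed and that the submatrix on $B$ of every completion has row space $R_B$. We use the fact that deleting fewer than $\operatorname{wt}(S_B)$ rows of $U_B$ does not change its row space.

For a single view, the complete rows span $R_v$. The rank constraint then forces every completion to have this row space.

Now let $B$ have children, and let $e_A$ entries be missing in the child $A$. A row of $U_A$ with fewer than $\operatorname{wt}(R_A)$ missing entries is determined by a linear system. Hence the number of rows of $U_B$ left undetermined is at most

$$\sum_A\frac{e_A}{\operatorname{wt}(R_A)}\le\frac ed\operatorname{wt}(S_B)<\operatorname{wt}(S_B).$$

The determined rows therefore span $R_B$, and the rank constraint on $B$ completes the induction step.

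At the root, every row is determined because $e<\operatorname{wt}(R)$. Thus $d(U)\ge d$, and Lemma 1 gives equality. ∎

## IV. Probabilistic Guarantees for Recovery

We now reduce random sampling to the situation with few missing entries, for arbitrary $\mathcal F$. The first tool is a partial completion result of the type introduced in [6]. We need a bound on the exceptional lines that scales as $1/p$ and does not depend on $L$, so Appendix A gives a proof.

**Proposition 1.** There is a polynomial-time algorithm that, given samples at rate $p$ of an integer matrix of rank at most $r$, where $r\ge1$, outputs an integer matrix. With probability at least $1-N^{-5}$, the output is correct outside $O(r\log^2N/p)$ lines.

The algorithm does not identify the exceptional lines. Our second tool is a standard sampling lemma; see [18].

**Lemma 2.** Keep each vector of a finite family of rank at most $k$ independently with probability $\theta$. The expected number of vectors outside the span of those kept is at most $k/\theta$.

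*Proof.* Let $a_e$ be the probability that $e$ is outside the span of the kept vectors other than $e$. Then $\theta\sum_ea_e$ is the expected number of kept vectors outside the span of the other kept vectors. This number is at most $k$. ∎

The next theorem shows that the distance governs the sampling rate.

**Theorem 2.** Let Assumption 1 hold, let $\mathcal F$ be arbitrary, and put $d=d(U)$.

(a) If $p<1/(2d)$, then with probability greater than $1/2$ there is more than one completion. If $\mathcal F$ is nested, there are infinitely many.

(b) If $p\ge C\rho^3\log^2N/d$, a randomized polynomial-time algorithm lists fewer than $d$ positions and outputs all other entries of $U$, with success probability at least $1-1/N$. Consequently $U$ is recovered by exhaustive search. If $\mathcal F$ is nested, it is recovered in polynomial time.

*Proof.* A fixed set of $d$ positions contains a sample with probability at most $pd$. So (a) follows from Definition 1, Lemma 1 and Theorem 1.

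For (b), note that a pattern of rate $p$ can simulate independent patterns whose rates sum to at most $p$. Apply Proposition 1 at rate $p/2$. We obtain $\hat U$, correct outside at most $h=C_1\rho\log^2N/p$ lines, where $C_1$ is a large constant. Put $\theta=1/(10h)$. The remaining samples supply the $O(\log N)$ independent patterns of rate $\theta$ used below. By the choice of $C$, we may assume $d\ge10^5\rho^2h$.

*Step 1: most columns.* Fix a position $(i,j)$ in view $v$. Choose a random set $I$ of rows at rate $\theta$. Let $J$ be the columns of view $v$ sampled in row $i$ by a fresh pattern. Cast the vote

$$U_{iJ}\,(\hat U_{IJ})^{+}\,\hat U_{Ij},$$

where $+$ denotes the pseudoinverse. If column $j$ is not exceptional, the vote equals $U_{ij}$ provided that three events hold:

1. $I$ and $J$ avoid the exceptional lines.
2. The rows $I$ span $R_v$.
3. Column $j$ of $U$ lies in the span of the columns $J$.

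The first event fails with probability at most $0.1$. If the second fails, at least $\operatorname{wt}(S_v)\ge d$ rows of $U_v$ lie outside the span of $I$. By Lemma 2, this has probability at most $\rho/(\theta d)\le0.1$. By Lemma 2 again, the third fails with probability at most $0.1$ for all but $10\rho/\theta$ columns, counted over all views.

Majorities of $O(\log N)$ votes therefore give a matrix that is correct outside $h'=101\rho h$ columns.

*Step 2: the column space.* Choose columns of this matrix at rate $1/(10h')$. They are all correct with probability at least $0.9$. Since $\operatorname{wt}(R)\ge d$, the corresponding columns of $U$ fail to span $S$ with probability at most $10\rho h'/d\le0.1$. A majority of $O(\log N)$ trials gives $S$.

*Step 3: the row spaces of the views.* Take a basis matrix of $S$. A fresh pattern determines $U_{ij}$ whenever row $i$ of this matrix is spanned by its rows at the samples of column $j$. By Lemma 2, this has probability at least $1/2$ for all but $2\rho/\theta<d$ rows $i$. After $O(\log N)$ trials, all other rows are completely known. They span every $R_v$, because $\operatorname{wt}(S_v)\ge d$.

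*Step 4: most entries.* We now know a linear space containing $U$, namely $S\otimes\bigoplus_vR_v$. Its dimension is at most $\rho^2$. Apply the argument of Step 3 to the coordinate functionals on this space. It determines all but $2\rho^2/\theta<d$ entries.

Chernoff and union bounds make the total failure probability at most $1/N$. By Definition 1, $U$ is the only matrix with the prescribed ranks and the computed entries. For nested $\mathcal F$, Theorem 1 finds it. ∎

**Remark 1.** Part (b) asserts that one estimator recovers every integer matrix of sufficiently large distance. It does not assert that the samples have only one completion.

## V. Hardness of Completion for Three or More Views

Throughout this section, the ranks of all unions of views are prescribed. We first build a small matrix, the *template*, whose ranks encode a hard problem. We then repeat its lines so that random samples reveal the problem and miss its solution.

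The problem is to solve an integer system

$$Gx=g,\qquad x\in\{0,1\}^w,\tag{2}$$

with at most $w$ equations and bounded coefficients, under the promise that exactly one solution $x$ exists.

An AND gate $z=a\wedge b$ is expressed by $a+b=2z+s$, with a uniquely determined bit $s$. A negation is expressed by $a+z=1$. So satisfiability reduces to (2) with linear size and the same number of solutions. This gives two facts about algorithms that succeed with probability at least $1/4$.

- **Fact 1.** A randomized polynomial-time algorithm for (2) implies $\mathrm{NP}=\mathrm{RP}$, by the theorem of Valiant and Vazirani on uniquely satisfiable formulas [14].
- **Fact 2.** Under the randomized exponential time hypothesis, there is $c>0$ such that (2) has no randomized algorithm with time $O(2^{cw})$. Indeed, the hypothesis carries over to uniquely satisfiable 3-CNF formulas [15], and the sparsification lemma reduces these to formulas of linear size [16].

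### A. Geometry of the Template

Let $V=\mathbb R^{2w}$ have basis $e_{i,0},e_{i,1}$ for $1\le i\le w$. Define $\sigma,\pi:V\to\mathbb R^w$ by $\sigma e_{i,s}=e_i$ and $\pi e_{i,s}=s\,e_i$. Let $\Lambda$ be diagonal in this basis, with eigenvalues $1,\dots,2w$. Put

$$Y_x=\operatorname{span}\{e_{i,x_i}:1\le i\le w\},\qquad y_x=\sum_ie_{i,x_i}.$$

- **Fact 3.** If $Y\subset V$ has dimension $w$, is invariant under $\Lambda$, and $\sigma$ is injective on it, then $Y=Y_{x'}$ for some $x'\in\{0,1\}^w$. This holds because $Y$ is a coordinate subspace that cannot contain both $e_{i,0}$ and $e_{i,1}$.

Set $q=4,2,1$ for $K=3,4,5$, respectively. In each case we specify a space $W$, functionals on $W$, *hidden vectors* in $W$, and subspaces $W_{uv}$ for certain ordered pairs of views. Each functional and each hidden vector has a *level*. A vector-valued map stands for the list of its coordinates, and "the basis" means the vectors $e_{i,x_i}$.

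**Three views.** Let $W=V^5$, with elements $(a,b,c_1,c_2,c_3)$.

| Level | Functionals | Hidden vectors |
|---|---|---|
| 4 | $\sigma$ of each component | none |
| 3 | $\pi c_1,\pi c_2,\pi c_3$ | $y_x$ in component $a$ || 2 | $\pi b$ | the basis in component $a$ |
| 1 | $G\pi a$ | the basis in component $b$ |
| 0 | $\pi a$ | the basis in each of $c_1,c_2,c_3$ |

The hidden vectors in $c_2$ belong to view 2, those in $c_3$ to view 3, and all others to view 1. With $c_1,c_2,c_3$ ranging over $V$, put

$$W_{23}=\{(0,0,0,c_2,c_3)\},\quad W_{13}=\{(c_3,\Lambda c_3,c_1,0,c_3)\},\quad W_{12}=\{(c_2,c_1+c_2,c_1,c_2,0)\}.$$

**Four and five views.** Let $W=V^2$, with elements $(a,b)$. The functionals $\sigma a,\sigma b$ have level $q$, and $\pi a,\pi b$ have level 0. Each of views 3 and 4 has as hidden vectors the basis in component $a$ and the basis in component $b$, all of level 0. With $y$ ranging over $V$, put

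$$W_{13}=\{(y,0)\},\quad W_{14}=\{(0,y)\},\quad W_{23}=\{(y,y)\},\quad W_{24}=\{(y,\Lambda y)\}.$$

For four views, add the functionals $G\pi a$ and, in view 3, the hidden vector $(y_x,0)$, all of level 1. For five views, add instead the subspace

$$W_{53}=\{(y,0):\ \sigma y=s\mathbf 1\text{ and }G\pi y=sg\text{ for some }s\in\mathbb R\}.$$

In all cases, let $\mathcal N\subset W$ be the subspace on which $\sigma$ vanishes in every component. The hidden vectors span a complement $Z$ of $\mathcal N$, namely $Y_x^5$ or $Y_x^2$.

We next attach a space $H_v$ to each view, so that $W_{uv}$ appears when views $u$ and $v$ are combined. For each listed pair, take a new copy $\hat W_{uv}$ of $W_{uv}$. For $z\in W_{uv}$, put $z+\hat z$ in $H_u$ and $\hat z$ in $H_v$. Let $\mathcal B=W\oplus\bigoplus\hat W_{uv}$, and let $\mathcal B',\mathcal B''$ be new copies of $\mathcal B$.

- If $K=3$, let $\mathcal A=\mathcal B\oplus\mathcal B'\oplus\mathcal B''$. For $z\in\mathcal B$, put $z+z'$ in $H_1$, $z'+z''$ in $H_2$, and $z''$ in $H_3$.
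- If $K\ge4$, let $\mathcal A=\mathcal B\oplus\mathcal B'$. For $z\in\mathcal B$, put $z+z'$ in $H_1$ and $z'$ in $H_2$.

Each $H_v$ is the span of the vectors put in it. Comparing first the primed coordinates and then the hatted ones gives

$$H_v\cap W=0,\qquad(H_u+H_v)\cap W=W_{uv},\qquad\sum_vH_v=\mathcal A\tag{3}$$

for all views and all listed pairs. For $K\ge4$, we also have $H_1+H_2=\mathcal A$ and $(H_3+H_4)\cap W=0$.

**Definition 2.** The rows of the template $T$ are indexed by the functionals above, extended by zero, and by the coordinate functionals of all added copies. The latter have level $q$. The columns of view $v$ are indexed by its hidden vectors and by a basis of $H_v$, whose vectors have level $q$. Each entry is the value of a functional on a vector.

Lines of level $q$ are *heavy*. An entry is *public* if the levels of its row and column sum to at least $q$.

Choosing integer bases gives an integer matrix with $O(w)$ lines and entries of $w^{O(1)}$ bits. It has three further properties.

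- **(P1)** The public entries can be computed from $G$ and $g$ alone. On hidden vectors they are zeros, or come from $\sigma e_{i,x_i}=e_i$, $\sigma y_x=\mathbf 1$ and $G\pi y_x=g$.
- **(P2)** The functionals span the dual of $\mathcal A$. So we may identify the column space of $T$ with $\mathcal A$, and the heavy columns span it.
- **(P3)** The heavy rows span the row space of each view, and also of $T_{\{3,4\}}$ if $K\ge4$. Indeed, their common kernel is $\mathcal N$, which meets each of these column spaces trivially.

### B. Uniqueness of the Template

The next lemma is the core of the reduction.

**Lemma 3.** Let a real matrix $T'$ agree with $T$ on the public entries, with $\operatorname{rank}T'_A\le\operatorname{rank}T_A$ for every set $A$ of views. Then $T'=T$.

*Proof.* The heavy lines are unchanged. By (P2), every column of $T'$ is a vector of $\mathcal A$. Hence each hidden vector is replaced by a vector of $W$ congruent to it modulo $\mathcal N$.

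By (P3), the columns of $T'$ satisfy all linear relations that the columns of $T$ satisfy within a view. For $K\ge4$, the same holds within the union of views 3 and 4. These relations generate all relations among the hidden vectors. So the replacements span a complement $Z'$ of $\mathcal N$.

Let $Z_v$ be the span of the hidden vectors of view $v$. By (3), for a listed pair,

$$\operatorname{rank}T_{\{u,v\}}=\dim(H_u+H_v)+\dim(Z_u+Z_v)-\dim\big((Z_u+Z_v)\cap W_{uv}\big).$$

The same formula holds for $T'$, with the first two terms unchanged. Therefore

$$\dim(Z'\cap W_{uv})\ge\dim\big((Z_u+Z_v)\cap W_{uv}\big).\tag{4}$$

*Four and five views.* Here $\dim Z'=2w$, and the right side of (4) is $w$ for the first four pairs. The pairs $13$ and $14$ give $Z'=Y\oplus Y'$, with both summands of dimension $w$. The pair $23$ gives $Y=Y'$, and the pair $24$ gives $\Lambda Y\subset Y$. By Fact 3, $Z'=Y_{x'}^2$ for some $x'$.

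For four views, the replacement of $(y_x,0)$ must then be $(y_{x'},0)$. Its public entries give $Gx'=g$. For five views, (4) gives a nonzero vector in $Z'\cap W_{53}$. This vector is a multiple of $(y_{x'},0)$, so again $Gx'=g$.

*Three views.* Here $\dim Z'=5w$, and the right side of (4) is $2w$.

The public zeros force the replacements of the basis in $a$ to stay in component $a$. They span a space $Y\subset V$ on which $\sigma$ is bijective. The public zeros also force the replacements of the basis in $b$ to stay in components $a,b$. Together these $2w$ vectors span the subspace $Z_0$ of $Z'$ on which $c_1=c_2=c_3=0$.

Let $\bar Z$ be the projection of $Z'$ to $(c_1,c_2,c_3)$, which has dimension $3w$. Let $Y_i$ be its projection to $c_i$. Each $Z'\cap W_{uv}$ injects into $\bar Z$, and its image is zero in the component other than $c_u,c_v$. By (4), each $Y_i$ therefore has dimension at most $w$. It follows that

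$$\bar Z=Y_1\oplus Y_2\oplus Y_3,\qquad\dim Y_i=w.$$

Comparing dimensions again, $Z'$ contains every vector of $W_{uv}$ with $c_u\in Y_u$ and $c_v\in Y_v$.

Thus each $y\in Y_i$ has two lifts to $Z'$, one from each pair containing $i$. Their difference lies in $Z_0$. In the coordinates $(a,b)$ we obtain

$$(0,y)\in Z_0\ \ (y\in Y_1),\qquad(y,y)\in Z_0\ \ (y\in Y_2),\qquad(y,\Lambda y)\in Z_0\ \ (y\in Y_3).$$

The first inclusion gives $Z_0=Y\oplus Y_1$. The second gives $Y=Y_1=Y_2$. The third gives $Y_3=Y$ and $\Lambda Y\subset Y$. By Fact 3, $Y=Y_{x'}$. Since $Z_0$ and the lifts span $Z'$, we have $Z'=Y_{x'}^5$. The public entries of the replacement of $y_x$ give $Gx'=g$.

In all cases the promise gives $x'=x$, so $Z'=Z$. Each replacement lies in $Z$ and is congruent to the original modulo $\mathcal N$. Hence the two are equal. ∎

### C. Repeating the Rows and Columns

Fix a positive integer $t$ and put $\mu=t^q$. Let $U$ be obtained from $T$ by replacing each line of level $l$ with a *class* of $t^l$ identical lines. Then $N=\Theta(w\mu)$ and $\rho=O(w)$. A public entry becomes a block of at least $\mu$ entries. Every other entry becomes a block of at most $\mu^{1-1/q}$ entries.

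**Lemma 4.** We have $d(U)\ge\mu/3$.

*Proof.* Let $U'$ have the prescribed ranks and differ from $U$ in fewer than $\mu/3$ entries. Fix a position $(i,j)$, and choose a uniformly random representative of each class. Each of the following sets contains an error with probability less than $1/3$:

1. the public entries of the representative submatrix;
2. the entries of row $i$ in the heavy representative columns;
3. the entries of column $j$ in the heavy representative rows.

Fix a choice with no such error. By Lemma 3, the representative submatrix of $U'$ equals $T$.

By (P3), the heavy representative rows span the row space of each view of $U'$. So column $j$ of $U'$ equals its representative. By (P2), row $i$ likewise equals its representative. Hence $U'_{ij}=U_{ij}$. ∎

For four and five views we prove unique completability from random samples as well. We start with one view.

**Lemma 5.** Let $X$ have rank $r$ and at most $N$ lines. Suppose it has $r$ classes of $\mu$ identical rows and $r$ classes of $\mu$ identical columns whose representatives form an invertible matrix. If $p\mu\ge Cr^2\log N$, then with probability at least $1-N^{-3}$ no other matrix of rank at most $r$ agrees with the samples.

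*Proof.* Call these classes the core, and let $X'$ be any matrix of rank at most $r$ that agrees with the samples.

The core entries of $X'-X$ are at most $N^2$ quadratic polynomials in $k=2r^2\mu$ factor variables. Polynomials in $k$ variables whose degrees sum to $D$ have at most $\binom{D+k}{k}$ zero patterns [17]. So there are at most $(2N^2+1)^k$ possible supports. By a union bound, we may assume that every support of size at least $\mu^2/10$ contains a sample. Then $X'$ has fewer than $\mu^2/10$ errors in the core.

Choose random representatives $I$ and $J$. Call a row bad if it has an error in the columns $J$, and a column bad if it has an error in the rows $I$. With probability at least $0.9$, we have $X'_{IJ}=X_{IJ}$. The expected number of bad core lines is at most $\mu/5$. So we can fix $I,J$ with $X'_{IJ}=X_{IJ}$ and with $s\le\mu/2$ bad core lines. Since $X_{IJ}$ is invertible,

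$$X'=X'_{\cdot J}\,X_{IJ}^{-1}\,X'_{I\cdot}.\tag{5}$$

By (5), every good core line of $X'$ equals its representative. A bad line is therefore wrong on all good lines of some class. This gives at least $s\mu/2$ distinct unsampled positions. They are specified by the bad core lines and one class for each. The probability that such a configuration exists with $s\ge1$ is at most $\sum_{s\ge1}(Nr)^se^{-ps\mu/2}$. We may thus assume $s=0$.

Any remaining bad line is wrong on an entire class. But every row has a sample in every column class, and conversely, except with probability $Nre^{-p\mu}$. So no line is bad, and (5) gives $X'=X$. For large $C$, the excluded events have total probability at most $N^{-3}$. ∎

**Lemma 6.** If $K\in\{4,5\}$ and $p\mu\ge Cw^2\log N$, then $U$ is uniquely completable with probability at least $1-1/N$.

*Proof.* Views 1 and 2 have only heavy columns. By (P3) and Lemma 5, every completion $U'$ agrees with $U$ on these views. They span $S$, so the total rank forces all columns of $U'$ into $S$. Thus the rows of each class are identical in $U'$.

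Except with probability $2N^2e^{-p\mu}$, every column has a sample in every heavy row class, and every public block has a sample. The first property makes all heavy rows of $U'$ correct. By (P3), the columns of each class are then identical in $U'$. So $U'$ arises by repeating the lines of some matrix $T'$. The second property makes the public entries of $T'$ correct, and Lemma 3 applies. ∎

### D. The Computational Gap

We can now prove the main result.

**Theorem 3.** Fix $K\ge3$ and a rational $\epsilon\in(0,1/8)$. Put $q=4$ if $K=3$, $q=2$ if $K=4$, and $q=1$ if $K\ge5$. Let $\mathcal C$ be the class of $K$-view matrices satisfying Assumption 1, with all ranks prescribed, such that

$$\rho\le N^{\epsilon/5},\qquad L\le N^{\epsilon/5},\qquad d(U)\ge N^{1-\epsilon/5}.$$

(a) For large $N$, one estimator recovers every $U\in\mathcal C$ at rate $N^{-1+\epsilon}$, with probability at least $1-1/N$.

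(b) If a randomized polynomial-time algorithm recovers every $U\in\mathcal C$ at rate $N^{-1+1/q-\epsilon}$, with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.

(c) For $K\ge4$, part (b) holds even if the algorithm need only succeed on those $U\in\mathcal C$ that are uniquely completable at rate $N^{-1+\epsilon}$ with probability at least $1-1/N$.

*Proof.* Part (a) follows from Theorem 2.

For $K>5$, append copies of view 1 to the five-view template. These have only heavy columns, so Lemmas 3, 4 and 6 remain valid.

Given an instance of (2), take $t=w^\kappa$ for a large constant $\kappa$ depending on $\epsilon$. Then $N$ is polynomial in $w$. For large $w$, Lemma 4 gives $U\in\mathcal C$, and Lemma 6 gives the additional property in (c).

There are $O(w^2N^{1-1/q})$ entries outside the public blocks. Draw $\Omega$ at the rate in (b). With probability $1-O(w^2N^{-\epsilon})\ge3/4$, it contains none of them. In that case (P1) lets us compute all the samples without knowing $x$.

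Run the algorithm on these samples, with its time bound enforced, for each of the $w^{O(1)}$ possible lists of ranks. For the correct list, it returns $U$ with overall probability at least $1/2-1/4$. The entries $\pi e_{i,x_i}$ of $U$ display $x$, and each candidate can be checked against (2). Fact 1 completes the proof. ∎

**Corollary 1.** Assume $\mathrm{NP}\ne\mathrm{RP}$, fix $K$, and let all ranks be prescribed. Then $K\le2$ if and only if there are a constant $c$ and a randomized polynomial-time algorithm that recovers every $U$ satisfying Assumption 1, with probability at least $1/2$, whenever $p\ge c(\rho\log N)^c/d(U)$.

*Proof.* For $K\le2$ the constraints are nested, so Theorem 2 applies. For $K\ge3$, apply the reduction of Theorem 3 with $\epsilon$ small in terms of $c$. ∎

A stronger complexity assumption gives hardness at a constant sampling rate.

**Theorem 4.** Assume the randomized exponential time hypothesis. There are a constant $p_0>0$ and a class of integer five-view matrices, with all ranks prescribed and $\rho=O(\log^2N)$, such that:

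(a) Every member is uniquely completable at rate $O(N^{-1}\log^7N)$, with probability at least $1-1/N$.

(b) No randomized polynomial-time algorithm recovers every member at rate $p_0$ with probability at least $1/2$.

*Proof.* Use the five-view construction with $\mu=2^{\lceil\sqrt w\rceil}$. Then $w=\Theta(\log^2N)$, and Lemma 6 gives (a).

Each bit $x_i$ affects exactly four entries of $U$, and each entry depends on at most one bit. With probability at least $3/4$, the samples at rate $p_0$ therefore depend on at most $16p_0w$ bits. Try all values of these bits, and proceed as in Theorem 3. This solves (2) with probability at least $1/4$ in time $2^{16p_0w+O(\sqrt w)}$. For small $p_0$, this contradicts Fact 2. ∎

## VI. Comparison of the Sampling Rates

The table collects the results. Its last four rows refer to the classes in Theorems 3 and 4, under the complexity assumptions made there.

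| Constraints | Sufficient with unlimited time | Polynomial time |
|---|---|---|
| Nested, including two views | $O(\rho^3\log^2N/d(U))$ | succeeds at the same rate |
| Three views | $N^{-1+\epsilon}$ | fails at $N^{-3/4-\epsilon}$ |
| Four views | $N^{-1+\epsilon}$ | fails at $N^{-1/2-\epsilon}$ |
| Five or more views | $N^{-1+\epsilon}$ | fails at $N^{-\epsilon}$ |
| Five views, Theorem 4 | $O(N^{-1}\log^7N)$ | fails at a constant rate |

The results have the following limitations.

- The factor $\rho^3\log^2N$ is not claimed to be optimal. For generic two-view data it gives more samples per column than the algorithm-independent bounds stated in [1].
- The hard matrices are non-generic and coherent, and their difficulty lies in a small set of entries. The last feature is unavoidable, since Theorem 2 efficiently recovers all but $d(U)$ entries under any constraints.
- For three views we prove a gap between unrestricted and efficient recovery, but not unique completability at the lower rate. Whether Theorem 3(c) extends to three views is open.
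- We do not know whether the exponents for three and four views are best possible.

## VII. Conclusions

Up to a factor $O(\rho^3\log^2N)$, the sampling rate for an integer multi-view matrix is the reciprocal of its distance. For nested constraints the distance has an explicit formula, and the rate is attained in polynomial time. When the ranks of all unions are prescribed, the two-view model of [1] is the last case in which this is possible, unless $\mathrm{NP}=\mathrm{RP}$. With five views, almost linearly many random entries can determine a matrix whose efficient recovery needs almost quadratically many.

## Appendix A: Proof of Proposition 1

The algorithm is a local search that combines a log-det type penalty [20] with row and column weights; see [21] for an earlier use of such weights. We use one external result.

- **Fact 4** [19]. For every matrix $H$ of rank $k$ and every $\beta>0$, there is a diagonal matrix $0\preceq E\preceq I$ with the following properties. At most $k/\beta$ of its diagonal entries differ from 1, and the orthogonal projector onto the column space of $EH$ has diagonal entries at most $\beta$.

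We first isolate the property of $\Omega$ that we need. The proof is a PAC-Bayesian margin argument in the style of [22].

**Lemma 7.** There is an absolute constant $C_0$ such that the following holds with probability at least $1-N^{-5}$. For all matrices $A,B$ whose rows have norm at most 1, the $n\times m$ matrix $M=AB^T$ satisfies

$$\|M\|_F^2\le\frac{C_0}{p}\Big(\sum_{(i,j)\in\Omega}M_{ij}^2+\log^2N\,\big(\|A\|_F^2+\|B\|_F^2+1\big)\Big).$$

*Proof.* Fix $\theta=2^{-l}$ with $0\le l\le\lceil\log_2N\rceil$, and put $t=\lceil C\theta^{-2}\log N\rceil$. Given $t$ pairs $(a_s,b_s)\in\mathbb R^n\times\mathbb R^m$, let $\Gamma$ be the set of positions where $t^{-1}\sum_sa_sb_s^T$ has absolute value at least $3\theta/4$. Put

$$f=p|\Gamma|/2-|\Gamma\cap\Omega|.$$

For fixed pairs, $\mathbb E_\Omega e^f\le1$. Let $\mathbb P$ be the standard Gaussian law on the pairs. By Markov's inequality, with probability at least $1-N^{-5}$ we have $\mathbb E_{\mathbb P}e^f\le N^7$ for all $l$. Fix such an $\Omega$.

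Let $\mathbb Q$ be obtained from $\mathbb P$ by adding $(Ag_s,Bg_s)$ to the $s$th pair, with independent standard Gaussian vectors $g_s$. By convexity, its relative entropy with respect to $\mathbb P$ is at most $\frac t2(\|A\|_F^2+\|B\|_F^2)$. Under $\mathbb Q$, Bernstein's inequality puts each entry of $t^{-1}\sum_sa_sb_s^T$ within $\theta/4$ of $M_{ij}$, except with probability $N^{-2}$.

The inequality $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$ now gives

$$\frac p4\,\#\{|M_{ij}|\ge\theta\}\le\#\{(i,j)\in\Omega:|M_{ij}|\ge\theta/2\}+1+\frac t2\big(\|A\|_F^2+\|B\|_F^2\big)+7\log N.$$

Multiply by $\theta^2$ and sum over $l$. The entries below the smallest threshold contribute at most 1 to $\|M\|_F^2$. ∎

We may assume $p\ge1/N$, since otherwise Proposition 1 is trivial. Let $\delta$ be a small absolute constant, and put

$$\gamma=\frac{\delta p}{C_0\lceil\log_2N\rceil^2},\qquad\alpha=\delta\gamma,\qquad\|M\|_\Omega^2=\frac{C_0}{\delta p}\sum_{(i,j)\in\Omega}M_{ij}^2.$$

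Rescaling Lemma 7 shows that, whenever the rows of $A$ and $B$ have squared norm at most $\gamma$,

$$\|AB^T\|_F^2\le\delta\big(\|AB^T\|_\Omega^2+\|A\|_F^2+\|B\|_F^2+1\big).\tag{6}$$

**The algorithm.** Let $X$ be four times the unknown matrix. Maintain an estimate $\hat X$ and a weight $\lambda_i\in\{1,\frac12,\frac14,\dots\}$ for each line. Let $D_1,D_2$ be the diagonal matrices of row and column weights, and set

$$Y=D_1\hat XD_2,\qquad M=D_1(X-\hat X)D_2.$$

Let $\phi(s)=s$ for $s\le1$ and $\phi(s)=1+\log s$ for $s>1$. Write $\Phi(Y)=\sum_j\phi(s_j)$, where the $s_j$ are the singular values of $Y$. The objective is

$$F=\Phi(Y)+\|M\|_\Omega^2+\alpha\sum_i\log_2(1/\lambda_i).$$

Let $Y_\circ$ be $Y$ with each $s_j$ replaced by $\min(s_j,1)$. There are three moves:

1. Halve one weight.
2. Double one weight that is less than 1.
3. Replace $Y$ by $Y+\Delta$, where $\Delta\in[-1,1]^{n\times m}$ minimizes the convex function $\Psi(\Delta)=\|Y_\circ+\Delta\|_*+\|M-\Delta\|_\Omega^2$.

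Here $\|\cdot\|_*$ is the nuclear norm. Evaluate $F$ and minimize $\Psi$ to accuracy $\alpha/32$. Accept a move if its computed decrease is at least $\alpha/4$. When no move is accepted, round $\hat X/4$ to the nearest integer matrix.

Start from $\hat X=0$, with all weights $2^{-b}$, where $b=O(L+\log N)$ makes $\|M\|_\Omega\le1$. Initially $F\le1+\alpha Nb$. Since $F\ge0$ and each accepted move lowers it by at least $\alpha/8$, there are polynomially many moves. Each $\Delta$ can be taken dyadic of polynomial bit length, so the iterates have polynomial bit length. Singular value approximation and the ellipsoid method then give polynomial running time.

**The terminal state.** Below, implied constants do not depend on $\delta$. Let $k$ be the number of singular values greater than 1, and put

$$\nu=\|Y_\circ\|_*,\qquad\tau=\nu+\|M\|_\Omega^2,\qquad\Theta=r+\tau,\qquad\xi=r+\delta\tau.$$

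Write $Y_\circ=A_\circ B_\circ^T$, splitting the singular values equally between the factors. For a line $i$, let $\ell_i$ be the squared norm of the corresponding row of $A_\circ$ or $B_\circ$. Let $e_i$ be the contribution of that line to $\|M\|_\Omega^2$.

The function $u\mapsto\phi(\sqrt u)$ is concave, and hence so is its trace function on positive semidefinite matrices. Thus $\Phi(Y)$ is concave in $u$ when line $i$ is multiplied by $\sqrt u$. Its derivative at $u=1$ is $\ell_i/2$. So this operation changes the first two terms of $F$ by at most $(u-1)(\ell_i/2+e_i)$.

No weight move gains more than $\alpha/2$. Taking $u=1/4$ and $u=4$, we obtain

$$\ell_i/2+e_i\le2\alpha\ \text{ for all }i,\qquad\ell_i/2+e_i\ge\alpha/6\ \text{ if }\lambda_i<1.\tag{7}$$

In particular, at most $12\tau/\alpha$ weights are less than 1.

Since $\phi$ is 1-Lipschitz, Mirsky's inequality gives $\Phi(Y+\Delta)\le\Phi(Y-Y_\circ)+\|Y_\circ+\Delta\|_*$. Also $\Phi(Y)\ge\Phi(Y-Y_\circ)+\nu-k$. The failure of the third move therefore implies

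$$\tau\le k+\min\Psi+\alpha/2.\tag{8}$$

We deduce $\tau=O(r)$ in three steps.

*Step 1: the error is small outside a few lines.* The matrix $H=M+Y_\circ$ has rank at most $r+k\le\Theta$. Apply Fact 4 with $\beta=\gamma/2$, obtaining a diagonal matrix $E_1$ and a projector $Q$. Let the diagonal matrix $E_2$ shrink each column of $E_1H$ whose squared norm exceeds $\gamma/2$ to exactly that squared norm.

Put $\tilde H=E_1HE_2$ and $\tilde M=E_1ME_2$. Then

$$\tilde M=[\,Q\,|\,E_1A_\circ\,]\,[\,\tilde H^T\,|\,{-E_2B_\circ}\,]^T.$$

By (7), both factors have squared row norms at most $\gamma/2+4\alpha\le\gamma$. Hence $|\tilde M_{ij}|\le1$, and (6) gives

$$\|\tilde M\|_F^2\le O(\delta\Theta)+\delta\|\tilde H\|_F^2.$$

Since $\|\tilde H\|_F^2\le2\|\tilde M\|_F^2+2\nu$, it follows that

$$\|\tilde M\|_F^2=O(\xi),\qquad\|\tilde H\|_F^2=O(\Theta).$$

Let $\mathcal E$ be the set of lines altered by $E_1$ or $E_2$. Each altered column contributes $\gamma/2$ to $\|\tilde H\|_F^2$. So $|\mathcal E|=O(\Theta/\gamma)$, and (7) yields

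$$\sum_{i\in\mathcal E}(\ell_i+e_i)=O(\xi).\tag{9}$$

*Step 2: few singular values are large.* Write $Y=A\Sigma B^T+Y_0$, where $A\Sigma B^T$ is the part of the singular value decomposition with the $k$ singular values greater than 1. Let $P_1,P_2$ be the coordinate projections that delete the lines in $\mathcal E$. By (9), both $\|A-P_1A\|_F^2$ and $\|B-P_2B\|_F^2$ are $O(\xi)$.

Consequently, $A^TP_1A$ and $B^TP_2B$ each have $O(\xi)$ singular values below $1/2$. So all but $O(\xi)$ singular values of the $k\times k$ matrix

$$J=(A^TP_1A)\,\Sigma\,(B^TP_2B)$$

are at least $1/4$.

On the other hand, $A^TP_1(Y+M)P_2B$ has rank at most $r$. Since $Y_0B=0$, it differs from $J$ by

$$A^TP_1Y_0(P_2B-B)+A^TP_1\tilde MP_2B.$$

As $Y_0$ has operator norm at most 1, this difference has squared Frobenius norm $O(\xi)$. So $J$ has at most $r+O(\xi)$ singular values that are at least $1/4$. Hence $k=O(\xi)$.

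*Step 3: testing the third move.* By (9), $\|M-\tilde M\|_\Omega^2=O(\xi)$. Moreover,

$$Y_\circ+\tilde M=\tilde H+(I-E_1)A_\circ B_\circ^T+E_1A_\circ B_\circ^T(I-E_2).$$

The first term has nuclear norm at most $\sqrt{r+k}\,\|\tilde H\|_F=O(\sqrt{\xi\Theta})$. By (9), each of the other two has nuclear norm $O(\sqrt{\xi\nu})$. Thus $\Psi(\tilde M)=O(\sqrt{\xi\Theta})$.

Now (8) gives $\Theta=O(\sqrt{\xi\Theta})$, that is, $r+\tau=O(r+\delta\tau)$. For small $\delta$, this implies $\tau=O(r)$.

The set $\mathcal E$ and the lines of weight less than 1 therefore number $O(r/\alpha)$. With $\delta$ fixed, this is $O(r\log^2N/p)$. Outside these lines, $|X_{ij}-\hat X_{ij}|=|\tilde M_{ij}|\le1$, so rounding $\hat X/4$ gives the correct entry. ∎
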